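# Small Flow Networks Exist Exactly When Some Reversible Walk Returns to a Root

Claude

*Autonomous unpublished manuscript*

## Abstract

A GFlowNet is meant to replace MCMC by a trained policy. We ask for which rewards a network of polynomial size can solve the flow equations, when training is unlimited, the state graph may be chosen freely, and the network may query the reward. We prove that the equations can be solved on all but an $\varepsilon$ fraction of forward and backward trajectories, for every $\varepsilon$, if and only if some efficiently computable reversible walk, started from the target, is likely to reach a root of polynomially bounded relative weight in polynomial time. The walk may use auxiliary states.

When the reward has a rapidly mixing, efficiently computable reversible chain, any network whose forward and backward trajectory laws have overlap $\alpha$ can be repaired at a cost polynomial in $1/\alpha$. This cost is unavoidable. We construct black-box rewards on $n$ bits, with arbitrarily small Lipschitz constant on the log scale, whose Gibbs sampler mixes in $O(n^3)$ steps from every start. For these rewards, no GFlowNet with $2^{o(n)}$ parameter bits and reward queries improves on the $\Theta(n)$ trajectory divergence of the uniform policy by more than $o(n)$. A variant mixes in $O(n\log n)$ steps and needs size $2^{\Omega(n^{1/3})}$. No complexity assumption is used.

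## 1 Introduction

Bengio et al. (2021) proposed sampling an object $x$ in proportion to a reward $R(x)$ by learning a flow on a directed acyclic graph (DAG). Their motivation was amortization: the search that MCMC repeats for each sample should be done once, during training. They proved that a solution of the flow equations gives the right sampler, assuming that the family of predictors contains such a solution.

A table always meets this assumption, but a table has exponential size. Amortization requires a small predictor. The designer also has much freedom, since the DAG can be changed and one DAG usually carries infinitely many valid flows. The failure of one architecture or generation order therefore says little about the method.

**This paper determines which rewards have a small flow network, over all choices of DAG, flow and architecture.**

The answer concerns the direction of travel. MCMC succeeds when a walk from a fixed state reaches typical objects. A flow exists when a walk from a typical object can get back to a fixed state. We show that the second requirement can be exponentially more costly than the first, even for reversible chains.

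The contributions are the following.

- We prove that small flows exist if and only if some efficient reversible walk returns to a root (Theorem 1). The same theorem shows that predicting edge flows is as powerful as predicting separate forward and backward policies.
- For rewards with a rapidly mixing, efficient reversible chain, we show that a network with inverse-polynomial overlap can be turned into one with zero loss on almost all trajectories (Theorem 2).
- We prove an unconditional lower bound for smooth, rapidly mixing black-box rewards (Theorem 3). Suppose the starting distribution is at most $N$ times the target pointwise. MCMC pays a factor $\log N$ for this, while a flow network pays $N^{\Theta(1)}$ in the worst case.

Appendix A.2 also gives a short proof of the conjecture of Bengio et al. that flows are rescaled action values of the uniform policy.

## 2 Approximating rewards with small flow networks

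Let $\mathcal X=\{-1,1\}^n$ and let $u$ be the uniform distribution on it. Rewards take values between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$. We write $Z=\sum_xR(x)$ and $p=R/Z$.

### 2.1 Flow networks of bounded size

A *program* is a bit string in a fixed universal language. It is deterministic, has exact arithmetic, and may query $R$. The string may depend on $R$ in any way, which is how we model unlimited training.

A **policy pair** consists of a finite DAG and a program. The DAG has a parentless start state $s_0$, and every object is a sink. Given a state, the program lists a probability distribution on its children and another on its parents. A list may be empty, and a run that stops prematurely for this reason *fails*.

Let $P_F$ be the law of the forward run from $s_0$. Let $P_B$ be the law of the backward run from $x\sim p$. A trajectory is *complete* if it joins $s_0$ to an object. The **overlap** of the pair is

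$$\alpha=\sum_{\tau\text{ complete}}\min\{P_F(\tau),P_B(\tau)\}.$$

Autoregressive models, annealed importance sampling with single-site moves, and discrete diffusions with factorized steps can all be written as policy pairs.

A **flow predictor** instead lists the edges entering and leaving a state, with positive flows $F(e)$. It induces a policy pair by choosing edges in proportion to their flows. The flow-matching loss of Bengio et al., without its smoothing constant, is

$$\mathcal L(\tau)=\sum_{s\in\tau,\ s\ne s_0}r(s)^2,\qquad r(s)=\log\frac{\mathrm{In}(s)}{R(s)+\mathrm{Out}(s)},$$

where $R(s)=0$ outside $\mathcal X$. Unlike them, we allow dead ends and additional parentless states, and we charge infinite loss to runs that fail there.

A predictor is **$\varepsilon$-exact** if $\mathcal L(\tau)=0$ with probability at least $1-\varepsilon$ under both $P_F$ and $P_B$. Both laws are needed, since a flow supported on a single path can have zero loss under $P_F$.

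The *horizon* $H$ is the length of the longest path. The *size* of a pair or predictor is the maximum of its program length, its running time per state, and its horizon.

**Proposition 1.** *For a flow predictor, let $A=\{\tau:\mathcal L(\tau)\le\Delta^2/H\}$ with $\Delta\geq 0$. Then*

$$\min\{P_F(A),P_B(A)\}\le e^{\Delta}\alpha .$$

*For any policy pair, the generated object is within total variation $1-\alpha$ of $p$, and both KL divergences between $P_F$ and $P_B$ are at least $\log\frac1{2\alpha}$.*

*Proof.* On a complete trajectory the edge flows cancel in the ratio of the two laws, leaving

$$\log\frac{P_F(\tau)}{P_B(\tau)}=\sum_{s\in\tau,\ s\neq s_0} r(s)+\log\frac{Z}{\mathrm{Out}(s_0)}.\tag{1}$$

On $A$ the sum has absolute value at most $\Delta$. If $\mathrm{Out}(s_0)\le Z$, then $P_F\ge e^{-\Delta}P_B$ on $A$, so $P_B(A)\le e^\Delta\alpha$. The other case is symmetric. Since $1-\alpha$ is the total variation distance between $P_F$ and $P_B$, the remaining claims are data processing and the Bretagnolle–Huber inequality. ∎

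In particular, an $\varepsilon$-exact predictor samples within $\varepsilon$ of $p$.

We use the following construction twice. Suppose a forward procedure, and a backward procedure with input $x$, each make a sequence of choices from explicit lists. Each either fails or outputs a *record*. The record determines $x$ and the choices of either procedure, and these translations are efficient.

The **record DAG** has an out-tree of prefixes of forward choices, rooted at $s_0$. For each $x$ it has an in-tree of prefixes of backward choices, rooted at $x$. Leaves with the same record are joined by an edge. A complete trajectory writes a record and then erases it, and its probabilities under $P_F$ and $P_B$ are those of its record.

### 2.2 Flows and returning walks

A **rooted walk** for $R$ is the random walk on a finite undirected graph with positive edge weights. The vertices include $\mathcal X$ and a root $o\notin\mathcal X$. Writing $w(s)$ for the total weight at $s$, we require $w(x)=R(x)$ for every object. The size of the walk bounds the length and running time of a program that lists the weighted neighbors of a vertex.

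**Theorem 1.** *For a family of rewards, the following are equivalent. Each statement is required for every $\varepsilon\in(0,1/2)$, with all sizes, $M$ and $T$ polynomial in $n$ and $1/\varepsilon$.*

*(a) There is an $\varepsilon$-exact flow predictor.*

*(b) There is a policy pair such that $P_B(\tau)\le MP_F(\tau)$ with probability at least $1-\varepsilon$ under $P_B$.*

*(c) There is a rooted walk with $w(o)\le MZ$ which, started from $p$, hits $o$ within $T$ steps with probability at least $1-\varepsilon$.*

*Proof.* Constant multiples of $\varepsilon$ do not matter, and we may take $M\ge1$. Our programs store a rational $\hat Z\in[Z,(1+\varepsilon)Z]$. Call a trajectory *good* if $0<P_B(\tau)\le MP_F(\tau)$.

**(a) ⇒ (b).** By (1), $P_B/P_F$ is constant on the zero-loss set $A$. The constant is $P_B(A)/P_F(A)\le2$.

**(b) ⇒ (a).** For a complete forward run $\tau$ ending at $x$, let

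$$v(\tau)=\frac{R(x)P_B(\tau\mid x)}{P_F(\tau)}$$

if this number is at most $M\hat Z$. Let $v(\tau)=0$ in all other cases. Then $Z':=\mathbb E_{P_F}v$ lies in $[(1-\varepsilon)Z,Z]$, and $\mathbb E_{P_F}v^2\le2MZ^2$.

Put $k=\lceil2M/\varepsilon^2\rceil$ and use records $\omega=(\tau_1,\dots,\tau_k,j)$.

- The forward procedure draws $k$ forward runs, chooses $j$ in proportion to $v(\tau_j)$, and outputs the endpoint of $\tau_j$. It fails if all the weights vanish.
- The backward procedure chooses $j$ uniformly, draws $\tau_j$ backward from $x$, and draws the other runs forward. It fails if $\tau_j$ fails.

In the out-tree, give the edge into a prefix the flow $\hat Z$ times the probability of that prefix. In the in-tree of $x$, give the edge out of a prefix the flow $R(x)$ times its conditional probability. All internal states of these trees are balanced, as is each object.

Let $a(\omega)$ and $b(\omega)$ be the flows at the two leaves of a record. When $v(\tau_j)>0$,

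$$a(\omega)=\hat Z\,\frac{v(\tau_j)}{\sum_iv(\tau_i)}\prod_iP_F(\tau_i),\qquad b(\omega)=\frac{v(\tau_j)}k\prod_iP_F(\tau_i).$$

Give the joining edge the flow $\min(a,b)$. Send any surplus at a forward leaf to a new dead end, and supply any deficit at a backward leaf from a new parentless state. Every trajectory through a joining edge now has zero loss.

With $\bar v=\frac1k\sum_iv(\tau_i)$, the total flow on joining edges is

$$\mathbb E\min(\hat Z,\bar v)\ge Z'-\mathbb E|\bar v-Z'|\ge(1-2\varepsilon)Z.$$

Dividing by $\hat Z$ and by $Z$ gives the forward and backward probabilities of these trajectories. The predictor is therefore $3\varepsilon$-exact. Its size is polynomial in $n$, $M$, $1/\varepsilon$ and the size of the pair.

**(c) ⇒ (b).** Let $K$ be the kernel of the walk. Use states $(t,s)$ with $0\le t\le T$, and identify $(0,x)$ with the object $x$.

The forward policy moves from $s_0$ to $(t,o)$, with $t$ uniform in $\{1,\dots,T\}$. It then follows $K$ while decreasing the counter. The backward policy follows $K$ while increasing the counter, and moves to $s_0$ when it first meets $o$.

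A backward run is complete with probability at least $1-\varepsilon$. If it visits $x=y_0,\dots,y_t=o$, reversibility gives

$$P_B(\tau)=\frac{w(x)}Z\prod_{i<t}K(y_i,y_{i+1})=\frac{w(o)}Z\prod_{i<t}K(y_{i+1},y_i)\le MT\,P_F(\tau).$$

**(b) ⇒ (c).** Take the tree of prefixes of forward runs, with root $o$. Weight the edge into a prefix by $M\hat Z$ times its probability. For each $x$, take the tree of prefixes of backward runs, with root $x$, and weight its edges by $R(x)$ times the conditional prefix probabilities. If the backward list at $x$ is empty, use a loop of weight $R(x)$. Identify leaves that represent the same complete trajectory.

Then $w(x)=R(x)$, $w(o)\le2MZ$, and $\sum_sw(s)\le6HMZ$.

Let $T_o$ be the hitting time of $o$, and set $\phi(s)=1-\mathbb E_s(1-1/T)^{T_o}$. We have $\phi(o)=0$, and $\phi-K\phi=(1-K\phi)/T$ elsewhere. Writing $w_e$ for edge weights,

$$\sum_{e=\{s,s'\}}w_e\big(\phi(s)-\phi(s')\big)^2=\sum_sw(s)\phi(s)(\phi-K\phi)(s)\le\frac{6HMZ}T.$$

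Each good trajectory gives a path of length at most $2H$ from $o$ to its object $x_\tau$. Load this path with mass $ZP_B(\tau)$. The total load on any edge is at most its weight. Cauchy–Schwarz along each path gives

$$\sum_{\tau\text{ good}}P_B(\tau)\,\phi(x_\tau)^2\le\frac{12H^2M}T.$$

For $T\ge12H^2M/\varepsilon^2$ it follows that $\mathbb E_p\phi\le2\varepsilon$. Since $\phi(x)\ge(1-1/e)\Pr_x(T_o>T)$, the walk misses the root with probability at most $4\varepsilon$. ∎

### 2.3 Repairing a weak flow

Condition (b) asks the forward policy to cover nearly all of the target. When MCMC mixes, covering a small part is enough.

**Theorem 2.** *Suppose a program of length and running time at most $S$ lists the rows of a $p$-reversible kernel $K$ on $\mathcal X$ with absolute spectral gap $\gamma>0$. Suppose some policy pair of size $S$ has overlap $\alpha>0$. Then for every $\varepsilon\in(0,1/2)$ there is an $\varepsilon$-exact flow predictor of size $\mathrm{poly}(n,S,1/\gamma,1/\alpha,1/\varepsilon)$.*

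*Proof.* Store a rational $Z_0\in[Z/2,Z]$. An *attempt* at $x$ draws a backward run $\tau$ from $x$ and tosses a coin. It succeeds with probability

$$\min\Big\{1,\frac{Z_0P_F(\tau)}{R(x)P_B(\tau\mid x)}\Big\},$$

which we take to be zero for a failed run. We define two procedures.

- Backward, starting from $x_0=x$: make an attempt at $x_i$, stop if it succeeds, and otherwise draw $x_{i+1}\sim K(x_i,\cdot)$. Fail after $T$ unsuccessful attempts.
- Forward: choose $t$ uniformly in $\{0,\dots,T-1\}$ and draw a forward run $\tau$ with endpoint $x_t$. Use $K$ to draw $x_{t-1},\dots,x_0$, making an attempt at each. Fail if $\tau$ fails or an attempt succeeds, and otherwise output $x_0$.

The record consists of $x_0,\dots,x_t$, the unsuccessful attempts, and the last run $\tau$. The unsuccessful attempts contribute the same factors to both laws. By reversibility, the ratio of the backward probability of a record to its forward probability is

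$$T\,\frac{\min\{P_B(\tau),(Z_0/Z)P_F(\tau)\}}{P_F(\tau)}\le T.$$

It remains to bound backward failure. Make an attempt at each of $T$ successive states of the stationary chain, and let $\xi_i$ indicate success. Then $a:=\mathbb E\xi_i\ge\alpha/2$, and $\mathrm{Cov}(\xi_i,\xi_j)\le a(1-\gamma)^{|i-j|}$. Hence $\mathrm{Var}\sum_i\xi_i\le2aT/\gamma$. By Chebyshev's inequality, no attempt succeeds with probability at most $4/(\alpha\gamma T)$.

Take $T=\lceil12/(\alpha\gamma\varepsilon)\rceil$ and apply the construction (b) ⇒ (a) to the record DAG. ∎

For rewards with such a chain and an inverse-polynomial gap, inverse-polynomial overlap at polynomial size thus implies all the conditions of Theorem 1.

### 2.4 Rapid mixing is not enough

If $u\le Np$ pointwise, the policy that draws $n$ fair bits has overlap at least $1/N$. MCMC corrects this start in $O(\gamma^{-1}\log N)$ steps, whereas Theorem 2 pays a power of $N$. The next result shows that some power is necessary.

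The Gibbs sampler below resamples one uniformly chosen coordinate per step. Mixing is to total variation $1/4$.

**Theorem 3.** *Fix a rational $\delta\in(0,1/2]$. There are $c,C>0$ such that, for all large $n$ and every power of two $N$ with $2\le N\le2^{cn}$, some reward on $\{-1,1\}^n$ has the following properties.*

*(i) Flipping one coordinate changes $R$ by a factor of at most $\frac{1+\delta}{1-\delta}$, and $u\le(N+3)p$.*

*(ii) The Gibbs sampler has absolute spectral gap at least $1/(24n^2)$ and mixes in $O(n^3)$ steps from every start.*

*(iii) For all $S,Q\ge1$, every policy pair with a program of at most $S$ bits, making at most $Q$ reward queries per forward or backward run, has*

$$\alpha\le Cn^3\,\frac{SQ^2}N.$$

*If $n$ is a large cube and $N\le2^{cn^{1/3}}$, there is also a reward satisfying (i) and (iii) whose Gibbs sampler mixes in $O(n\log n)$ steps from every start.*

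The construction is in Section 4 and the proof is completed in Appendix A.1. Part (iii) places no limit on the DAG, the horizon or the running time.

By (i), the uniform policy has $\mathrm{KL}(P_F\|P_B)\le\log(N+3)$. By (iii) and Proposition 1, every trained pair has

$$\mathrm{KL}(P_F\|P_B)\ \ge\ \log N-\log S-2\log Q-O(\log n).\tag{2}$$

The same lower bound holds for $\mathrm{KL}(P_B\|P_F)$, the objective of maximum-likelihood training on backward trajectories.

Now take $N=2^{\Theta(n)}$ and $S,Q=2^{o(n)}$. Training then removes only an $o(1)$ fraction of the uniform policy's divergence. Proposition 1 with $\Delta=\log\frac1{2\alpha}$ also gives $\mathcal L(\tau)=\Omega(n^2/H)$ with probability at least $1/4$ under the equal mixture of $P_F$ and $P_B$.

## 3 Related Work

The correctness theorem for GFlowNets is due to Bengio et al. (2021), and amortization relative to MCMC is discussed further by Bengio et al. (2023). Identity (1) is the trajectory-balance identity of Malkin et al. (2022), written with residuals. Deleu and Bengio (2023) view a GFlowNet as a recurrent Markov chain. Brunswic (2026) and Hu et al. (2026) study the theory of training. Silva et al. (2025, 2026) prove expressiveness limits for particular architectures. Our results quantify over all programs of a given size and all DAGs.

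Ghio et al. (2024) use statistical physics to identify spin-glass regimes in which flows, diffusions and autoregressive samplers fail while Monte Carlo is predicted to succeed. Their obstruction concerns specified interpolation paths. Risteski and Vuong (2026) prove computational hardness of learning to sample from Ising models. Block and Shetty (2026) separate sampling from partition-function estimation with a fixed proposal. Theorem 3 allows unlimited training, a learned path and knowledge of $Z$.

The closest precedents for the lower bound come from complexity theory. Wee (2004) constructs oracles relative to which a samplable source is incompressible. Ishai et al. (2010) and Agrikola et al. (2020) study whether samplers can be made invertible. Our additional requirements are a positive smooth reward and a rapidly mixing single-site chain. Random labels on a group come from Shoup (1997), and the tradeoff $SQ^2$ appears in the discrete-logarithm bound of Corrigan-Gibbs and Kogan (2018). Handling advice through repeated trials is also a known technique; see Aaronson (2005).

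The upper bounds adapt standard devices. We use importance resampling on an extended space (Burda et al., 2016; Domke and Sheldon, 2019), the walk on a weighted prefix tree (Sinclair and Jerrum, 1989), and regeneration (Mykland et al., 1995). The mixing proof follows the decomposition method for mixtures (Madras and Randall, 2002; Ge et al., 2018).

## 4 A hidden-graph domain

The reward has $N$ centers at random positions, joined by ridges along the edges of an expander. A walk can follow the ridges and spread over all the centers. Finding a route from a given center back to the first one requires a birthday search.

### 4.1 Construction

Let $\rho=\delta/24$ and $\beta=\rho^2/2$. Choose $c$ so that $\log N\le\beta^2n/8$. In particular, $e^{-\delta^2n/24}\le1/N$.

By Hoeffding's inequality and a union bound, there is a code $\mathcal C\subset\mathcal X$ with $N^2$ words such that $|\langle a,b\rangle|\le\beta n$ for distinct words.

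Let $\Gamma=\mathbb Z_2^d$, where $N=2^d$, and let $D=8d$. There are $e_1,\dots,e_D\in\Gamma$ whose Cayley graph has spectral gap at least $1/2$. Indeed, for random generators, each nontrivial character has average above $1/2$ with probability at most $e^{-d}$.

Choose an injective labeling $\sigma:\Gamma\to\mathcal C$ and write $c_v=\sigma(v)$. For $y\in[-1,1]^n$, define the product distribution

$$\nu_y(x)=u(x)\prod_i(1+\delta y_ix_i).$$

The *ridge* from $a$ to $b$ is the density

$$g_{a,b}(x)=\frac1{u(x)}\int_0^1\nu_{(1-t)a+tb}(x)\,dt.$$

Write $g_{v,j}$ for the ridge from $c_v$ to $c_{v+e_j}$, and $g_*$ for the ridge from the zero vector to $c_0$. Set

$$G=1+g_*+\frac1D\sum_{v,j}g_{v,j},\qquad R=1+g_*+\frac1D\sum_{v,j}\max\Big\{g_{v,j},\frac1N\Big\}.$$

Then

$$1\le G\le R\le G+1\le2G,\qquad N+2\le\mathbb E_uR\le N+3.\tag{3}$$

This gives $u\le(N+3)p$. The bound on the effect of one flip holds for each $\nu_y$, and it is preserved by sums, integrals and maxima. Thus (i) holds for every labeling.

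### 4.2 What a reward query reveals

Define an oracle $\mathcal O$ on $\mathcal C$. It maps $c_v$ to $(c_{v+e_1},\dots,c_{v+e_D})$ and maps every unused codeword to $\bot$. Let

$$\mathrm{List}(x)=\{a\in\mathcal C:\langle a,x\rangle\ge\rho n\}.$$

**Proposition 2.** *Every list has at most $\ell=\lceil2/\rho^2\rceil$ words. Given $c_0$, the value $R(x)$ is determined by the answers of $\mathcal O$ on $\mathrm{List}(x)$.*

*Proof.* If the list has $k$ words, Cauchy–Schwarz applied to their sum gives $(k\rho n)^2\le n(kn+k^2\beta n)$. Hence $k\le2/\rho^2$.

Let $a,b$ be codewords outside the list, and let $y$ lie on the segment between them. Then $\langle y,x\rangle<\rho n$ and $|y|^2\ge(1-\beta)n/2\ge n/3$. Since $\log(1+z)\le z-z^2/4$ for $|z|\le1/2$,

$$\log\frac{\nu_y(x)}{u(x)}\le\frac{\delta^2n}{24}-\frac{\delta^2n}{12}\le-\log N.$$

So the maximum in the definition of $R$ equals $1/N$ for every edge with no endpoint in the list. The oracle supplies all the other edges. ∎

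The coefficient of $\log S$ in (2) cannot be reduced. A program with $O(kn)$ bits can store $k\le ND$ of the ridges $g_{v,j}$ and generate their uniform mixture $q$ one coordinate at a time. By (3), $q/p\le(N+3)D/k$. Its divergence is therefore at most $\log N-\log k+O(\log n)$.

## 5 Discussion & Limitations

Up to polynomial factors, a flow network has the same power as a reversible walk that can return to a root. Rapid mixing can complete a partial solution of the flow equations, but it does not guarantee that a small solution exists. On the rewards of Theorem 3, memorizing ridges already achieves the best possible dependence of the divergence on the number of parameters.

**Limitations.** Theorems 1 and 2 concern existence and do not show that gradient training finds the flow. Their DAGs have auxiliary states, dead ends and parentless states, and differ from the fragment graphs used for molecules.

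The rewards in Theorem 3 are black boxes with long descriptions. We do not prove a circuit lower bound for an explicit reward.

Theorem 3 concerns the flow equations and the trajectory objectives. On a tree it also shows that the samples are wrong, because an object determines its trajectory. On a general DAG, a forward policy can sample well by running the Gibbs sampler. The theorem then says that no small backward policy makes its trajectory divergence substantially better than that of the uniform policy.

## A Appendix

### A.1 Proof of Theorem 3

Part (i) was proved in Section 4.1.

#### Part (ii): the chain mixes for every labeling

For $\phi:\mathcal X\to\mathbb R$, let $\partial_i\phi$ be half the difference between its values with $x_i=1$ and $x_i=-1$. Put $|\nabla\phi|^2=\sum_i(\partial_i\phi)^2$ and $m(y)=\mathbb E_{\nu_y}\phi$. Tensorization of variance and direct differentiation give

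$$\mathrm{Var}_{\nu_y}\phi\le\mathbb E_{\nu_y}|\nabla\phi|^2,\qquad\frac{\partial m}{\partial y_i}=\delta\,\mathbb E_{\nu_y}\partial_i\phi .$$

For a nonnegative function $g$, write $\mathcal E(g)=\mathbb E_u[g|\nabla\phi|^2]$. Since $\delta^2|a-b|^2\le n$, Cauchy–Schwarz shows that any $y,y'$ on the segment from $a$ to $b$ satisfy

$$\big(m(y)-m(y')\big)^2\le n\,\mathcal E(g_{a,b}).\tag{4}$$

Let $\bar m$ be the average of $m(c_v)$ over $v$, and let $\mathcal E_1=\frac1D\sum_{v,j}\mathcal E(g_{v,j})$. The gap of the Cayley graph and (4) give

$$\sum_v\big(m(c_v)-\bar m\big)^2\le\frac1D\sum_{v,j}\big(m(c_v)-m(c_{v+e_j})\big)^2\le n\mathcal E_1.\tag{5}$$

The measure $Gu$ is a positive combination of the $\nu_y$. So $\mathbb E_u[G(\phi-\bar m)^2]$ is the same combination of $\mathrm{Var}_{\nu_y}\phi+(m(y)-\bar m)^2$.

The variances contribute at most $\mathcal E(G)$. By (4) and (5), the squared deviations on the ridges $g_{v,j}$ contribute at most $4n\mathcal E_1$. Those of the terms $1$ and $g_*$ each contribute at most $2n\mathcal E_1+2n\mathcal E(g_*)\le2n\mathcal E(G)$. The total is at most $9n\mathcal E(G)$. Using $G\le R\le2G$,

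$$\mathrm{Var}_p\phi\le18n\,\mathbb E_p|\nabla\phi|^2.$$

By (i), each single-site conditional probability lies in $[\frac{1-\delta}2,\frac{1+\delta}2]$. The Dirichlet form of the Gibbs sampler is therefore at least $\frac{1-\delta^2}n\mathbb E_p|\nabla\phi|^2$, and its gap is at least $1/(24n^2)$. The kernel is an average of orthogonal projections, so it has no negative eigenvalues. Finally, $\min p\ge2^{-n}/(N+3)$, which gives mixing time $O(n^3)$.

#### Part (iii): some labeling defeats all programs

Choose $\sigma$ uniformly at random.

**A simpler target.** Define $p_0$ as follows. Choose $v$ and $j$ uniformly, choose $t$ uniformly in $[0,1/2]$, and draw $x$ from $\nu_{(1-t)c_v+tc_{v+e_j}}$. Each edge occurs in both directions, so $p_0=\frac u{ND}\sum_{v,j}g_{v,j}$.

By (3), $p\le p_0+u(2+g_*)/N$, and the last term has mass $3/N$. Let $\alpha_0$ be the overlap when backward runs start from $p_0$. Then

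$$\alpha\le\alpha_0+3/N.\tag{6}$$

Given $v,j,t$, the mean of $\langle c_v,x\rangle$ is at least $\delta n/3$. Hoeffding's inequality gives

$$\Pr[c_v\notin\mathrm{List}(x)]\le e^{-49\delta^2n/1152}\le1/N.\tag{7}$$

**A test.** Fix $Q$ and a program $\theta$, independently of $\sigma$. The program need not define a valid pair for every labeling. If a run fails, is malformed, does not terminate, or exceeds $Q$ reward queries, replace its outcome by a failure symbol that records its direction. This defines $\alpha_0(\theta,\sigma)$ in all cases and leaves the overlap of valid pairs unchanged. Reward queries are answered through $\mathcal O$, using Proposition 2.

Run $J$ successive trials. In each, a fair coin selects a forward run or a backward run from $p_0$. A tester sees the outcome and tries to name the coin. It has access to $\mathcal O$ and to the set $\mathcal K$ consisting of $c_0$ and all labels revealed in earlier trials.

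The tester answers correctly on failure symbols. Given a complete trajectory ending at $x$, it evaluates the forward policy at the successive states and then queries every word of $\mathrm{List}(x)$. Call one of its oracle queries a *guess* if it is a valid label that is neither in $\mathcal K$ nor returned by one of the tester's earlier queries in this trial. The tester answers "forward" exactly when the evaluations finish within $Q$ reward queries and no guess occurs.

Given $\sigma$ and the earlier trials, the answer is a function of the outcome. Its error probability is therefore at least $\alpha_0/2$, and

$$\Pr[\text{all }J\text{ answers are wrong}\mid\sigma]\ge(\alpha_0/2)^J.\tag{8}$$

**The error probability averaged over labelings.** A trial, including the test, makes at most $q=4\ell Q$ oracle queries. Put

$$\eta=10Jq^2D^2/N.$$

We claim that each answer is wrong with probability at most $\eta$, conditionally on the earlier trials. We may assume $\eta<1$.

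Reveal $\sigma$ lazily. The history records each revealed label together with its vertex, and each codeword found invalid. Given this history, $\sigma$ is uniform among consistent injections. One trial labels at most $2qD$ vertices. Over all trials, at most $3JqD$ vertices are labeled and at most $4JqD\le N^2/2$ codewords are seen. A query to an unseen codeword is thus valid with probability at most $2/N$.

In a forward trial, the tester repeats the queries of the run and then queries $\mathrm{List}(x)$. It can err only if some codeword was valid despite being unseen when first queried. This has probability at most $2q/N$.

Compare a backward trial with the following ideal trial. Place the starting label $c_v$ at the origin of a second, disjoint copy of the Cayley graph. Draw new labels in either copy uniformly from the unseen codewords, and answer every query to an unseen codeword with $\bot$. The ideal trial is independent of $v$.

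Let $A_0$ and $A_1$ be the labeled vertices of the two copies at the end of the ideal trial. The real and ideal trials can be coupled to agree unless an unseen codeword turns out to be valid, or $v+A_1$ meets $A_0$. Since $v$ is uniform, they disagree with probability at most

$$\frac{2q}N+\frac{(3JqD)(2qD)}N.$$

In the ideal trial, $\mathcal K$ lies in the first copy, and labels of the second copy are returned only by queries in that copy. The tester's first query in the second copy is therefore a guess. If $c_v\in\mathrm{List}(x)$, a test that finishes makes such a query, so the answer is "backward". By (7), the real error probability is at most

$$\frac{2q+6Jq^2D^2+1}N\le\eta.$$

This proves the claim.

**All programs at once.** The claim and (8) give $\mathbb E_\sigma(\alpha_0/2)^J\le\eta^J$. Hence

$$\Pr_\sigma[\alpha_0(\theta,\sigma)>4\eta]\le2^{-J}.$$

Take $J=S+3n$. There are fewer than $2^{S+1}$ programs of at most $S$ bits. A union bound over them, and over all integers $1\le S,Q\le2^n$, has total probability at most $2^{1-n}<1$. So one labeling satisfies $\alpha_0\le4\eta$ in all these cases.

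Since $D=O(n)$ and $q=O(Q)$, equation (6) gives $\alpha\le Cn^3SQ^2/N$. For larger $S$ or $Q$ the bound is trivial.

#### The variant with mixing time $O(n\log n)$

Let $n=k^3$, and construct $R$ in dimension $k$. Divide $z\in\{-1,1\}^n$ into $k$ blocks of size $b=k^2$. Let $x_i(z)$ be the product of the coordinates in block $i$, and define $R'(z)=R(x(z))$.

Property (i) is inherited. The proof of (iii) applies with $\mathrm{List}(x(z))$ in place of $\mathrm{List}(x)$: a query to $R'$ is one query to $R$, and a target sample $z$ is a uniform preimage of a target sample $x$.

Under the Gibbs sampler for $R'$, the process $x(z)$ is exactly the Gibbs sampler for $R$. It is within $1/8$ of stationarity after $O(k^3)=O(n)$ steps.

Condition on the path of $x(z)$. The blocks then perform independent simple random walks on the $b$-cube, with one step in block $i$ for each flip of $x_i$. After $t\ge b\log n$ steps, the $\chi^2$ distance of such a walk from the uniform law on its parity class is at most

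$$\sum_{1\le j\le b/2}\binom bj\Big(1-\frac{2j}b\Big)^{2t}\le\sum_{j\ge1}(bn^{-4})^j\le2n^{-3}.$$

At each step, regardless of the past, $x_i$ flips with probability at least $1/(4k)$. By a Chernoff bound, after $\lceil8n\log n\rceil$ steps every block has at least $b\log n$ flips, with probability $1-o(1)$. Given such a path, $z$ is within $o(1)$ of a uniform preimage of $x(z)$. The mixing time is therefore $O(n\log n)$. ∎

### A.2 Action values of the uniform policy

Bengio et al. (2021, Appendix A.2) conjectured that on any DAG there is a state-dependent factor $f$ such that $f(s)Q^\mu(s,a;Rf)$ is a valid flow for $R$. Here $\mu$ is the uniform policy, and $Q^\mu(\cdot\,;Rf)$ is its action value for the terminal reward $R(x)f(x)$. He et al. (2024) prove a version under a path-invariance condition. The general statement is a Doob transform.

**Proposition 3.** *Consider a finite DAG whose only source is $s_0$ and whose sinks are the objects. Let $\pi_\mu(s)$ be the probability that $\mu$ visits $s$, and let $\mathcal A(s)$ be the set of actions at $s$. The conjecture holds with*

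$$f(s)=\frac{\pi_\mu(s)}{|\mathcal A(s)|}\quad(s\notin\mathcal X),\qquad f(x)=\frac1{\pi_\mu(x)}\quad(x\in\mathcal X).$$

*Proof.* Let $V$ be the value of $\mu$ for the reward $Rf$. The proposed flow on an edge $s\to s'$ is $f(s)V(s')$. Summing over the edges into $s'$ gives $\pi_\mu(s')V(s')$. If $s'$ is an object, this equals $R(s')$. Otherwise it equals the outgoing flow, because $V(s')$ is the average of $V$ over the actions at $s'$. ∎

This representation does not make the flow small. For the rewards of Theorem 3 with $N=2^{\Theta(n)}$, no predictor of size $2^{o(n)}$ computes it on any DAG.
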